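\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}_M}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RFA}{\texttt{RFA}}
\newcommand{\BRFA}{\texttt{BRFA}}

\title{Why Does a Random-Feature Attention Layer Learn?\\ A Short Proof Through Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer with frozen Gaussian query-key matrices and trainable values is a basic model for learning from sequences. Fu, Guo, Bai, and Mei (2023) gave approximation and excess risk bounds for this model when the target is an average of analytic functions of a query and a key. This paper gives a short, self-contained proof of those bounds. We write down the value vectors as a Hermite series, control their sampling error by one integration by parts, and control the estimation error by one moment calculation. No kernel, truncation of the weights, or tail inequality other than Markov's is needed.

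The argument also gives more: (1) The factor $d^2$ in the number of heads disappears; (2) So do all logarithms of the dimension, sequence length, width, and sample size; and (3) The same lemmas cover attention with biased weights.
\end{abstract}

\section{Introduction}

Transformers~\cite{vaswani} are built from attention layers, and one would like to know how many heads and samples such a layer needs to learn a given function. Fu, Guo, Bai, and Mei~\cite{FGBM} studied this for random-feature attention (the \RFA{} model), where only the value vectors are trained. Their main theorem concerns constrained empirical risk minimization with $M$ heads, $n$ samples, and tokens in $\R^d$. With probability $1-\delta$, it bounds the excess risk by
\begin{equation}\label{eq:old}
\widetilde{\mathcal O}\bigg(\sqrt{B(f_\star)}\bigg[\sqrt{\frac1n}+\sqrt{\frac{d^2}{\delta M}}\bigg]\bigg),
\end{equation}
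where $B(f_\star)$ measures the Taylor coefficients of the target and $\widetilde{\mathcal O}$ hides logarithms.

Much of the work in their proof comes from the unboundedness of Gaussian ReLU features. For approximation, they obtain the value vectors from a kernel expansion and then discard heads of large norm, which costs the factor $d^2$. For estimation, they split an empirical process into three parts and apply a concentration inequality to each. Yet every attention score in the model is a standard Gaussian variable, whatever the dimension. This suggests a question:
\begin{center}
\emph{Can the theorem be proved from the \textbf{moments of a single head}?}
\end{center}

We show that it can, for the same model, targets, and estimator. The paper makes three contributions.
\begin{itemize}
\item We prove the expressivity theorem \cite[Theorem 1]{FGBM} with explicit value vectors. They yield an unbiased estimate of the target whose variance is $\mathcal O(B(f_\star))$ in every dimension (Section~\ref{sec:expr}).
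\item We prove the main theorem \cite[Theorem 2]{FGBM} with one moment bound. H\"older's inequality combines the two norm constraints of the estimator so that the number of heads cancels (Section~\ref{sec:gen}).
\item We recover the theorem on biased attention \cite[Theorem 3]{FGBM} by changing only the coefficients of the Hermite series (Section~\ref{sec:bias}).
\end{itemize}

\subsection{Related work}

\paragraph{Attention layers} The closest work is~\cite{FGBM}, and we know of no other proof of its theorems. Our references to its numbering follow the July 2023 arXiv version. We keep two of its ideas: padding monomials with the constant coordinate, and approximating the reciprocal Gaussian density by a Taylor polynomial in the biased case. We use none of its lemmas. Later papers treat other questions about a single layer, including word sensitivity~\cite{BM} and efficient learning algorithms~\cite{CL}.

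\paragraph{Approximation by random features} Sampling an integral representation is the classical method of Maurey and Barron~\cite{barron}. Pairing it with a Rademacher bound is the scheme of Rahimi and Recht~\cite{RR}, which we follow. A kernel argument for representing polynomials, similar to that of~\cite{FGBM}, appears in~\cite{BL}. Allen-Zhu, Li, and Liang~\cite{ALL} used truncated Hermite polynomials as output weights, and the identity~\eqref{eq:shift} behind such weights is well known (see, e.g.,~\cite[Section 3.1]{DK}). We avoid truncation through inequality~\eqref{eq:ibp}, a standard estimate in Gaussian Sobolev spaces (see, e.g.,~\cite[Chapter 9]{DZ}).

\paragraph{Generalization of random features} Symmetrization, contraction, and Khintchine's inequality are textbook tools~\cite{LT}. H\"older's and Khintchine's inequalities have been combined to bound Rademacher complexities in multiple kernel learning~\cite{CMR,KB} and for random features with $L^p$ coefficients~\cite{CLW}. We apply this combination to a high moment of the estimation error, taken jointly over heads and data, so that no separate concentration step remains. Lanthaler and Nelsen~\cite{LN} also avoid matrix concentration and logarithmic factors, for ridge regression with uniformly bounded features.

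\section{Preliminaries}

An input $x=(x_0,\dots,x_N)\in\cX=(\mathbb S^{d-1})^{N+1}$ consists of a query $x_0$ and $N$ keys, all unit vectors. Put
\[
\tx_i=[x_i;1]\in\R^{d+1},\qquad z_i=\tfrac12\,\tx_0\tx_i^\top .
\]
Then $\tx_i$ has norm $\sqrt2$, and $z_i$ has Frobenius norm $1$.

\paragraph{Random-feature attention} Let $G,G_1,\dots,G_M$ be independent $(d+1)\times(d+1)$ matrices with i.i.d.\ standard Gaussian entries, and let $\sigma(t)=\max\{t,0\}$. The layer with value vectors $V=(v_1,\dots,v_M)\in(\R^{d+1})^M$ is
\begin{equation}\label{eq:model}
f_V(x)=\sum_{m=1}^M\ip{v_m}{\Phi_{G_m}(x)},\qquad
\Phi_G(x)=\frac1N\sum_{i=1}^N\sigma\big(\ip{G}{z_i}+b_i\big)\,\tx_i .
\end{equation}
The choice $b_i=0$ gives the \RFA{} model of~\cite{FGBM}, with query-key matrices $W_m=G_m/2$. The choice $b_i=\ip{x_0}{x_i}$ gives its biased version, \BRFA{}. In both cases,
\begin{equation}\label{eq:env}
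\|\Phi_G(x)\|\le\frac{\sqrt2}{N}\sum_{i=1}^N\big(|\ip{G}{z_i}|+1\big),
\qquad\text{and each }\ip{G}{z_i}\sim\mathsf N(0,1).
\end{equation}

\paragraph{Additional notation} We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$ for random $Y$. The variable $Z$ is standard Gaussian, with density $\varphi$. The signs $\xi_1,\dots,\xi_n$ are uniform and independent of each other and of everything else. The symbol $\lesssim$ hides a universal constant only, and $\delta\in(0,1)$ throughout.

\section{Learning with random-feature attention}\label{sec:main}

In this section $b_i=0$. We state the two theorems, compare them with the originals, and outline the proof.

\subsection{Expressivity}\label{sec:expr}

The targets of~\cite{FGBM} are
\begin{equation}\label{eq:target}
f_\star(x)=\frac1N\sum_{i=1}^N\sum_{r,s\ge0}\ip{x_0^{\otimes r}\otimes x_i^{\otimes s}}{\mathbf f_{rs}},\qquad \mathbf f_{rs}\in\R^{d^{r+s}},
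\end{equation}
with complexity
\begin{equation}\label{eq:B}
B(f_\star)=\inf\sum_{r,s\ge0}C_{\max\{r,s\}}\|\mathbf f_{rs}\|^2,\qquad C_k=k^{4.5}4^k\vee1 .
\end{equation}
The infimum runs over all expansions~\eqref{eq:target}. We do not need the tensors to be symmetric.

\begin{theorem}[Expressivity]\label{thm:expr}
Let $B(f_\star)\le B<\infty$, and let $P$ be a distribution on $\cX$. With probability at least $1-\delta$ over the heads, some $V$ satisfies
\[
\|f_V-f_\star\|_{L^2(P)}^2\lesssim\frac{B}{\delta M},\qquad
\sum_{m=1}^M\|v_m\|\lesssim\sqrt B+\sqrt{\frac{B}{\delta M}},\qquad
\sum_{m=1}^M\|v_m\|^2\lesssim\frac{B}{\delta M}.
\]
\end{theorem}

Appendix~\ref{app:expr} gives the proof.

\subsection{Generalization and sample complexity}\label{sec:gen}

Let $(x^{(j)},y_j)_{j\in[n]}$ be i.i.d.\ from a distribution $\sfP$, independently of the heads. Let the loss $\ell(t,y)$ be $1$-Lipschitz in $t$, and write $L_D(f)=\E_\sfP\,\ell(f(x),y)$. Only differences of risks will occur. We read them as expected differences of losses, which are finite for bounded predictors. The estimator of~\cite{FGBM} is
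\begin{equation}\label{eq:erm}
\widehat V\in\operatorname*{arg\,min}_{V\in\cV}\frac1n\sum_{j=1}^n\ell\big(f_V(x^{(j)}),y_j\big),\qquad
\cV=\Big\{V:\sum_m\|v_m\|\le K_1,\ \sum_m\|v_m\|^2\le\frac{K_2}{M}\Big\}.
\end{equation}

\begin{theorem}[Excess risk]\label{thm:main}
There is a universal constant $C_0\ge1$ with the following property. Let $B(f_\star)\le B<\infty$, $M>\delta^{-1}$, and $C\ge C_0$, and set $K_1=C\sqrt B$ and $K_2=CB/\delta$. For every $\sfP$ and $n\ge1$, with probability at least $1-\delta$ over the heads and the data, every minimizer in~\eqref{eq:erm} satisfies
\begin{equation}\label{eq:new}
L_D(f_{\widehat V})-L_D(f_\star)\lesssim C\sqrt B\,\bigg[\frac{\log(2/\delta)}{\sqrt n}+\frac1{\sqrt{\delta M}}\bigg].
\end{equation}
\end{theorem}

Appendix~\ref{app:gen} gives the proof.

\subsection{Example and comparison}

Take $B$ to be the complexity of $f_\star$ and fix $C$. Theorem~\ref{thm:expr} is then \cite[Theorem 1]{FGBM} with the factor $d^2+\log M$ removed from the error. Theorem~\ref{thm:main} holds for every target in the class, in particular for the population risk minimizer, and it does not require $n>\log(dM)$. With its logarithms written out, the bound~\eqref{eq:old} reads~\cite[Appendix B.3]{FGBM}
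\[
\sqrt{\frac{B\,[\log(dM)\log(nNM)+\log\delta^{-1}]}{n}}+\sqrt{\frac{(d^2+\log M)B}{\delta M}} .
\]
Since $M>\delta^{-1}$ gives $\log(2/\delta)\le2\log M$, the bound~\eqref{eq:new} implies this one term by term.

\begin{example}[Powers of correlations]
For $f_\star=\frac1N\sum_i\ip{x_0}{x_i}^k$ with $k\ge1$, we may take $B=k^{4.5}(4d)^k$. At fixed $\delta$, the excess risk is $\mathcal O(\sqrt{B/n})$ with $M=\Theta(n)$ heads. The bound~\eqref{eq:old} needs $M=\Theta(d^2n)$ to reach this rate up to logarithms.
\end{example}

\subsection{Overview of techniques}

Let $\psi(b)=\E\,\sigma(Z+b)$. Weighting a head by a Hermite polynomial of degree $k$ in $G$, and averaging over $G$, extracts a monomial of degree $k$ in $z_i$ times $\psi^{(k)}(b_i)$. Since $\psi^{(k)}(0)\ne0$ for even $k$, we can read off a value function $v(G)$ from the Taylor coefficients of the target.

The variance of the weighted head is governed by $\E[\ip{G}{z_i}^2\|v(G)\|^2]$. A kernel argument only bounds $\E\|v\|^2$, which does not control this quantity. Our explicit series also bounds $\E\|\nabla v\|^2$, and the two bounds together do control it. The gradient costs one extra factor of the degree, which the weights $C_k$ absorb.

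For estimation, the two constraints in~\eqref{eq:erm} give, for $V\in\cV$, $p\ge2$, and any vectors $\zeta_m$,
\[
\Big|\sum_m\ip{v_m}{\zeta_m}\Big|^p\le K_1^{p-2}K_2\cdot\frac1M\sum_m\|\zeta_m\|^p .
\]
The right side is an average over heads, so its expectation involves just one head. Markov's inequality with $p$ of order $\log(2/\delta)$ then finishes the proof. The table lists what each step replaces.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.4cm}p{7.3cm}p{5cm}}
\hline
Step & In \cite{FGBM} & Here\\
\hline
Representation & Kernel expansion and equivalence of RKHS feature maps & An explicit Hermite series\\
Finite width & Truncation, Gaussian concentration, and a bound on the resulting bias & One integration by parts\\
Estimation & A proposition and four lemmas, using symmetrization, contraction, matrix Bernstein, Gaussian concentration, and bounded differences & One lemma, using symmetrization, contraction, H\"older, and Khintchine\\
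\hline
\end{tabular}
\end{center}

\begin{remark}
The new route also avoids a step that fails as stated. Lemma B.4 of~\cite{FGBM} compares the empirical risk with its average over the heads, uniformly on $\cV$. It implies that the gap vanishes as $n=M\to\infty$ at fixed $\delta$. Take $N=1$, a deterministic input, $\ell(t,y)=|t-1|$, and $f_\star=1$. For a small constant $c\in(0,1)$, the vectors $v_m=c\operatorname{sign}(\ip{G_m}{z_1})\,e_{d+1}/M$ are feasible, and their empirical risk tends to $1-c/\sqrt{2\pi}$. If they are held fixed and the heads are resampled, the output tends to $0$ in $L^2$, so the averaged risk tends to $1$. The theorems of~\cite{FGBM} remain true, by the proofs below.
\end{remark}

\section{Learning with biased random-feature attention}\label{sec:bias}

Now let $b_i=\ip{x_0}{x_i}$. For this model, \cite{FGBM} considers the targets
\[
g_\star(x)=\frac1N\sum_{i=1}^N F(b_i)\,Q(x_0,x_i),\qquad
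F(t)=\sum_{k\ge0}a_kt^k,\qquad
Q(x_0,x_i)=\ip{\tx_i^{\otimes3}\otimes\tx_0^{\otimes2}}{A},
\]
and defines, for integers $L\ge1$,
\[
B(g_\star,L)=\|A\|^2\Big(\sum_{k\ge0}|a_k|\,(2L+k)^{(k+3)/2}\,8^{L+k/2}\Big)^2,\qquad
\varepsilon_L=\frac1{2^{L+1}(L+1)!}.
\]

\begin{theorem}[Excess risk with biased weights]\label{thm:bias}
Fix $L\ge1$ with $B=B(g_\star,L)<\infty$, and take $M,C,K_1,K_2$ as in Theorem~\ref{thm:main}. For every $\sfP$ and $n\ge1$, with probability at least $1-\delta$, every minimizer in~\eqref{eq:erm} for the \BRFA{} model satisfies
\[
L_D(f_{\widehat V})-L_D(g_\star)\lesssim C\sqrt B\,\bigg[\frac{\log(2/\delta)}{\sqrt n}+\frac1{\sqrt{\delta M}}\bigg]+\varepsilon_L\|g_\star\|_\infty .
\]
\end{theorem}

Appendix~\ref{app:bias} gives the proof. As in \cite[Theorem C.1]{FGBM}, the constraints depend on $L$. Choosing the best $L$ gives the infimum in \cite[Theorem 3]{FGBM}, again without the factor $d^2$.

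\section{Conclusion}

The guarantees of~\cite{FGBM} follow from two moment bounds for a single head: a second moment for approximation and a $p$-th moment for estimation. The resulting bounds depend on the dimension and the sequence length only through the target. The argument uses the Gaussian law of the scores, and it would be interesting to find a counterpart for separately sampled query and key matrices, or for softmax attention.

\appendix

\section{Technical tools}

Everything in this appendix is classical. We include the short arguments to keep the paper self-contained.

\subsection{Hermite polynomials}

For a multi-index $\alpha$ on the entries of $G$, the Hermite polynomial $\He_\alpha$ is defined by
\[
e^{\ip{t}{G}-\|t\|^2/2}=\sum_\alpha\He_\alpha(G)\,t^\alpha/\alpha! .
\]
These polynomials satisfy $\E[\He_\alpha\He_\beta]=\alpha!\,\mathbf 1\{\alpha=\beta\}$ and $\partial_j\He_\alpha=\alpha_j\He_{\alpha-e_j}$. Hence any finite sum $v=\sum_\alpha\bar c_\alpha\He_\alpha$ with vector coefficients has
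\begin{equation}\label{eq:parseval}
\E\|v(G)\|^2+\E\|\nabla v(G)\|^2=\sum_\alpha(1+|\alpha|)\,\alpha!\,\|\bar c_\alpha\|^2 .
\end{equation}

Recall that $\psi(b)=\E\,\sigma(Z+b)$. For $\|z\|=1$, shifting the mean of $G$ by $t$ gives
\[
\E\big[e^{\ip{t}{G}-\|t\|^2/2}\,\sigma(\ip{G}{z}+b)\big]=\psi(b+\ip{t}{z}).
\]
Differentiating at $t=0$ yields
\begin{equation}\label{eq:shift}
\E\big[\He_\alpha(G)\,\sigma(\ip{G}{z}+b)\big]=\psi^{(|\alpha|)}(b)\,z^\alpha .
\end{equation}

We have $\psi(0)=(2\pi)^{-1/2}$ and $\psi''=\varphi$. For $k=2j+2$, the Taylor series of $\varphi$ gives $|\psi^{(k)}(0)|=(2\pi)^{-1/2}(2j)!/(2^jj!)$. Therefore
\[
\frac{(k+1)!}{\psi^{(k)}(0)^2}=2\pi\,(k+1)k(k-1)\,\frac{4^j}{\binom{2j}{j}} .
\]
Since $\binom{2j}{j}\ge4^j/(2j+1)$, we obtain
\begin{equation}\label{eq:coef}
\frac{(k+1)!}{\psi^{(k)}(0)^2}\le2\pi\,(k^4\vee1)\qquad\text{for all even }k\ge0 .
\end{equation}

\subsection{Moment inequalities}

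\begin{lemma}[Symmetrization and contraction; see {\cite[Lemma 6.3, Theorem 4.12]{LT}}]\label{lem:contr}
Let $\omega,\omega_1,\dots,\omega_n$ be i.i.d. Let $\theta(\omega)$ be a bounded vector in a Euclidean space, and let $\mathcal U\ni0$ be a compact subset of that space. Suppose $\gamma(t,\omega)$ is $1$-Lipschitz in $t$ with $\gamma(0,\omega)=0$, and put $h_U(\omega)=\gamma(\ip{U}{\theta(\omega)},\omega)$. For $p\ge2$,
\[
\E\Big(\sup_{U\in\mathcal U}\Big[\E h_U(\omega)-\frac1n\sum_jh_U(\omega_j)\Big]\Big)^p
\le2^p\,\E\Big(\sup_{U\in\mathcal U}\frac1n\sum_j\xi_j\ip{U}{\theta(\omega_j)}\Big)^p .
\]
\end{lemma}

\begin{proof}
All suprema are nonnegative because $0\in\mathcal U$. By Jensen's inequality, replacing $\E h_U$ by its average over an independent sample $(\omega_j')$ can only increase the left side. Swapping $\omega_j$ and $\omega_j'$ at random and using the triangle inequality bounds the result by $2^p\,\E(\sup_U\frac1n\sum_j\xi_jh_U(\omega_j))^p$.

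Now remove $\gamma$ from one summand at a time. Fix the data and all signs except $\xi_j$. Write $t_U=\ip{U}{\theta(\omega_j)}$ and $\gamma=\gamma(\cdot,\omega_j)$, and let $a_U$ be the sum of the other terms. Put $u_\pm=\sup_U(a_U\pm\gamma(t_U))$ and $w_\pm=\sup_U(a_U\pm t_U)$. Then
\[
u_++u_-\le\sup_{U,U'}\big(a_U+a_{U'}+|t_U-t_{U'}|\big)=w_++w_-,\qquad
\max u_\pm\le\sup_U\big(a_U+|t_U|\big)=\max w_\pm .
\]
So $\sum_\pm\sigma(u_\pm-s)=\max\{0,\ \max u_\pm-s,\ u_++u_--2s\}\le\sum_\pm\sigma(w_\pm-s)$ for all $s$. Integrating against $p(p-1)s^{p-2}\,ds$ on $(0,\infty)$ gives $u_+^p+u_-^p\le w_+^p+w_-^p$, as required.
\end{proof}

\begin{lemma}[Khintchine]\label{lem:khin}
For vectors $u_1,\dots,u_n$ and even $p\ge2$,
\[
\E\Big\|\frac1n\sum_j\xi_ju_j\Big\|^p\le\Big(\frac pn\Big)^{p/2}\frac1n\sum_j\|u_j\|^p .
\]
\end{lemma}

\begin{proof}
Expand $(\sum_{j,k}\xi_j\xi_k\ip{u_j}{u_k})^{p/2}$. The mean of each product of signs lies between $0$ and the corresponding moment of independent standard Gaussians $Z_j$. Hence
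\[
\E\Big\|\sum_j\xi_ju_j\Big\|^p\le\E\Big(\sum_jZ_j\|u_j\|\Big)^p=\E Z^p\,\Big(\sum_j\|u_j\|^2\Big)^{p/2}.
\]
Conclude with $\E Z^p=(p-1)!!\le p^{p/2}$ and Jensen's inequality.
\end{proof}

\section{Proofs for Section \ref{sec:main}}

The three lemmas of this appendix hold for both choices of $b_i$ in~\eqref{eq:model}. Call $f:\cX\to\R$ \emph{$R$-representable} if some measurable function $v(G)\in\R^{d+1}$ satisfies, for every $x\in\cX$,
\begin{equation}\label{eq:rep}
\E\ip{v(G)}{\Phi_G(x)}=f(x),\qquad \E\|v(G)\|^2\le R^2,\qquad \E\big[\ip{v(G)}{\Phi_G(x)}^2\big]\le R^2 .
\end{equation}
A \emph{word} $w=(w_1,\dots,w_k)$ is a sequence of matrix positions $w_j\in[d+1]^2$, of length $|w|=k\ge0$. For a matrix $z$, put $z^w=\prod_jz_{w_j}$. Sums over words are taken in order of length.

\subsection{Proof of Theorem \ref{thm:expr}}\label{app:expr}

We use two lemmas, which are proved in Appendix~\ref{app:aux}.

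\begin{lemma}[Hermite value vectors]\label{lem:herm}
Let the vectors $c_w\in\R^{d+1}$ satisfy $S:=\sum_w(|w|+1)!\,\|c_w\|^2<\infty$. Then
\begin{equation}\label{eq:series}
f(x)=\frac1N\sum_{i=1}^N\sum_w\psi^{(|w|)}(b_i)\,z_i^w\,\ip{c_w}{\tx_i}
\end{equation}
converges for every $x$ and is $5\sqrt S$-representable.
\end{lemma}

\begin{lemma}[Sampling]\label{lem:samp}
Let $f$ and $v$ satisfy~\eqref{eq:rep}, set $v_m=v(G_m)/M$, and let $P$ be a distribution on $\cX$. With probability at least $1-\delta$,
\[
\|f_V-f\|_{L^2(P)}^2\le\frac{3R^2}{\delta M},\qquad
\sum_m\|v_m\|\le R+\sqrt{\frac{3R^2}{\delta M}},\qquad
\sum_m\|v_m\|^2\le\frac{3R^2}{\delta M}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:expr}]
Since $\sum_k(2k+1)/C_k<\infty$, Cauchy--Schwarz shows that~\eqref{eq:target} converges absolutely whenever the sum in~\eqref{eq:B} is finite, and that $\|f_\star\|_\infty\lesssim\sqrt B$. The case $B=0$ is therefore trivial. Otherwise, fix an expansion whose sum in~\eqref{eq:B} is at most $2B$.

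Consider an entry $(\mathbf f_{rs})_{\mu\nu}$, where $\mu\in[d]^r$ and $\nu\in[d]^s$. Let $k=k(r,s)$ be $\max\{r,s\}$ rounded up to an even integer. Extend $\mu$ and $\nu$ to length $k$ by appending copies of $d+1$, and let $w=((\mu_1,\nu_1),\dots,(\mu_k,\nu_k))$. Then $2^kz_i^w$ is the monomial that multiplies this entry in~\eqref{eq:target}. Distinct entries give distinct words, because deleting the padding recovers $\mu$ and $\nu$. Set
\[
c_w=\frac{2^k\,(\mathbf f_{rs})_{\mu\nu}}{\psi^{(k)}(0)}\;e_{d+1},
\]
and set $c_w=0$ for all other words. As $b_i=0$ and $\ip{e_{d+1}}{\tx_i}=1$, the series~\eqref{eq:series} equals $f_\star$.

If $t=\max\{r,s\}\ge1$, then $k\le t+1\le2t$, so $4^kk^4\le64\,C_t$. By~\eqref{eq:coef},
\[
S\le2\pi\sum_{r,s}4^{k}(k^4\vee1)\,\|\mathbf f_{rs}\|^2\le256\pi B .
\]
By Lemma~\ref{lem:herm}, $f_\star$ is $R$-representable with $R\lesssim\sqrt B$. Lemma~\ref{lem:samp} now gives the theorem.
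\end{proof}

\subsubsection{Proof of auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:herm}]
Let the multi-index $\alpha(w)$ count how often each position occurs in $w$, and define
\[
v(G)=\sum_wc_w\,\He_{\alpha(w)}(G).
\]
Suppose first that this sum is finite. The identity in~\eqref{eq:rep} follows from~\eqref{eq:shift}. Exactly $|\alpha|!/\alpha!$ words have $\alpha(w)=\alpha$. By Cauchy--Schwarz, the sum $\bar c_\alpha$ of their coefficients satisfies $\alpha!\,\|\bar c_\alpha\|^2\le|\alpha|!\sum_{\alpha(w)=\alpha}\|c_w\|^2$. So~\eqref{eq:parseval} gives
\begin{equation}\label{eq:sob}
\E\|v\|^2+\E\|\nabla v\|^2\le S .
\end{equation}

Let $\|z\|=1$ and $Y=\ip{G}{z}$, and let $\partial_z$ be the derivative in direction $z$. Gaussian integration by parts, $\E[Yh]=\E[\partial_zh]$, applied to $h=Y\|v\|^2$ gives
\[
\E\big[Y^2\|v\|^2\big]=\E\|v\|^2+2\,\E\big[Y\ip{v}{\partial_zv}\big]
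\le\E\|v\|^2+\tfrac12\,\E\big[Y^2\|v\|^2\big]+2\,\E\|\nabla v\|^2 .
\]
Rearranging,
\begin{equation}\label{eq:ibp}
\E\big[Y^2\|v\|^2\big]\le2\,\E\|v\|^2+4\,\E\|\nabla v\|^2\le4S .
\end{equation}
By~\eqref{eq:env} and the triangle inequality, $\|\ip{v}{\Phi_G(x)}\|_{L^2}\le\sqrt2\,(2\sqrt S+\sqrt S)\le5\sqrt S$.

For an infinite sum, \eqref{eq:sob} applied to differences of partial sums shows that they converge in $L^2$. Since $\Phi_G(x)\in L^2$, the series~\eqref{eq:series} converges and the identity in~\eqref{eq:rep} passes to the limit. The two inequalities follow from Fatou's lemma along an almost surely convergent subsequence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:samp}]
Consider
\[
T=\|f_V-f\|_{L^2(P)}^2+\Big(\sum_m\|v_m\|-\E\|v(G)\|\Big)^2+\sum_m\|v_m\|^2 .
\]
The first two terms are squared deviations of an average of $M$ i.i.d.\ variables from its mean. By~\eqref{eq:rep}, each of the three terms has expectation at most $R^2/M$. Markov's inequality gives $T\le3R^2/(\delta M)$ with probability at least $1-\delta$. Finally, $\E\|v(G)\|\le R$.
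\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:gen}

Let $V^\circ$ be a collection of value vectors that depends measurably on the heads and not on the data. Define
\[
h_U(x,y)=\ell\big(f_{V^\circ}(x)+f_U(x),y\big)-\ell\big(f_{V^\circ}(x),y\big),\qquad
\Delta=\sup_{U\in2\cV}\Big[\E_\sfP h_U-\frac1n\sum_jh_U(x^{(j)},y_j)\Big].
\]

\begin{lemma}[Estimation error]\label{lem:est}
For $K_1,K_2>0$ and even $p\ge2$, with the expectation over both heads and data,
\[
\E\Delta^p\le\frac{K_2}{K_1^2}\Big(\frac{12K_1p}{\sqrt n}\Big)^p .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $B=0$, then $f_{\widehat V}=f_\star=0$, so assume $B>0$. The only property of $f_\star$ we use is that it is $R$-representable with $R\lesssim\sqrt B$, as shown in Appendix~\ref{app:expr}.

Let $V^\circ$ be the vectors of Lemma~\ref{lem:samp}, applied with $\delta/2$ and with the input marginal $P$ of $\sfP$. Since $\delta M>1$, with probability at least $1-\delta/2$,
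\[
\sum_m\|v_m^\circ\|\le4R,\qquad
\sum_m\|v_m^\circ\|^2\le\frac{6R^2}{\delta M},\qquad
L_D(f_{V^\circ})-L_D(f_\star)\le\|f_{V^\circ}-f_\star\|_{L^2(P)}\le\sqrt{\frac{6R^2}{\delta M}} .
\]
For $C_0$ large enough, the first two bounds give $V^\circ\in\cV$. The set $\cV$ is convex and symmetric, so $U=\widehat V-V^\circ$ lies in $2\cV$. The empirical mean of $h_U$ is at most $0$ because $\widehat V$ is a minimizer. On this event, therefore,
\[
L_D(f_{\widehat V})-L_D(f_\star)\le\Delta+\sqrt{\frac{6R^2}{\delta M}} .
\]
Take $p=2\lceil\log(2/\delta)\rceil\le5\log(2/\delta)$. Since $K_2/K_1^2\le1/\delta$, Lemma~\ref{lem:est} and Markov's inequality give
\[
\mathbb P\big(\Delta>12eK_1p/\sqrt n\big)\le e^{-p}/\delta\le\delta/4 .
\]
A union bound proves~\eqref{eq:new}.
\end{proof}

\subsubsection{Proof of the auxiliary lemma}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $\zeta_m=\frac1n\sum_j\xi_j\Phi_{G_m}(x^{(j)})$. Given the heads, the data are i.i.d., $V^\circ$ is fixed, and $\theta=(\Phi_{G_m}(x))_{m\in[M]}$ is bounded on $\cX$. Apply Lemma~\ref{lem:contr} conditionally, and then average over the heads:
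\[
\E\Delta^p\le4^p\,\E\Big(\sup_{V\in\cV}\sum_m\ip{v_m}{\zeta_m}\Big)^p .
\]
For $V\in\cV$, apply H\"older's inequality with exponents $(\frac p{p-2},p,p)$ to the products $\|v_m\|^{1-2/p}\cdot\|v_m\|^{2/p}\cdot\|\zeta_m\|$; for $p=2$ this is Cauchy--Schwarz. It gives
\[
\Big(\sum_m\|v_m\|\|\zeta_m\|\Big)^p
\le\Big(\sum_m\|v_m\|\Big)^{p-2}\Big(\sum_m\|v_m\|^2\Big)\sum_m\|\zeta_m\|^p
\le K_1^{p-2}K_2\cdot\frac1M\sum_m\|\zeta_m\|^p .
\]
The $\zeta_m$ are identically distributed, so $\E\Delta^p\le4^pK_1^{p-2}K_2\,\E\|\zeta_1\|^p$.

By~\eqref{eq:env}, $\|\Phi_G(x)\|_{L^p}\le\sqrt2\,(\sqrt p+1)\le3\sqrt p$ for every fixed $x$. As $G_1$ is independent of the data, Lemma~\ref{lem:khin} yields
\[
\E\|\zeta_1\|^p\le\Big(\frac pn\Big)^{p/2}\frac1n\sum_j\E\|\Phi_{G_1}(x^{(j)})\|^p\le\Big(\frac{3p}{\sqrt n}\Big)^p .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:bias}}\label{app:bias}

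Let $T_L(t)=\sum_{l=0}^Lt^{2l}/(2^ll!)$ be the Taylor polynomial of $e^{t^2/2}$. Following~\cite{FGBM}, we approximate $g_\star$ by
\[
g_L(x)=\frac1N\sum_{i=1}^Ne^{-b_i^2/2}\,T_L(b_i)\,F(b_i)\,Q(x_0,x_i).
\]

\begin{lemma}\label{lem:bias}
In the \BRFA{} model, $g_L$ is $R$-representable with $R\lesssim\sqrt{B(g_\star,L)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
By Lemma~\ref{lem:bias}, the proof of Theorem~\ref{thm:main} applies with $g_L$ in place of $f_\star$, after enlarging the universal constant $C_0$ if necessary. For $|b|\le1$, the Lagrange remainder of the exponential at $b^2/2$ gives $0\le1-e^{-b^2/2}T_L(b)\le\varepsilon_L$. Taking all keys equal shows that $\|g_\star\|_\infty=\sup|F(b_1)Q(x_0,x_1)|$. Hence
\[
L_D(g_L)-L_D(g_\star)\le\|g_L-g_\star\|_\infty\le\varepsilon_L\|g_\star\|_\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
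Suppose first that $F(t)=t^k$. Put $J=2L+k$, and expand in univariate Hermite polynomials:
\[
q(t):=\sqrt{2\pi}\;t^k\,T_L(t)=\sum_{j=0}^Jq_j\He_j(t).
\]
Regrouping the entries of $A$ into vectors $A_w\in\R^{d+1}$ gives $Q(x_0,x_i)=4\sum_{|w|=2}z_i^w\ip{A_w}{\tx_i}$ with $\sum_w\|A_w\|^2=\|A\|^2$.

Give the coefficient $4(-2)^jq_jA_w$ to the word made of $w$ followed by $j$ copies of $(d+1,d+1)$, and give all other words the coefficient $0$. The $(d+1,d+1)$ entry of $z_i$ is $1/2$, and $\psi^{(j+2)}=\varphi^{(j)}=(-1)^j\He_j\,\varphi$. So the series~\eqref{eq:series} equals $\frac1N\sum_i\varphi(b_i)q(b_i)Q(x_0,x_i)=g_L(x)$. Since $\sum_jj!\,q_j^2=\E\,q(Z)^2$,
\[
S=16\|A\|^2\sum_{j=0}^J4^j(j+3)!\,q_j^2\le16\|A\|^2\,4^J(J+3)^3\,\E\,q(Z)^2 .
\]
For $0\le l\le L$,
\[
\E Z^{2k+4l}=(2k+4l-1)!!\le(2J)^k(4l-1)!!\le(2J)^k\,4^l(2l)!\le(2J)^k\,16^l(l!)^2 .
\]
The triangle inequality then gives $\|q(Z)\|_{L^2}\le\sqrt{2\pi}\,(2J)^{k/2}\sum_{l\le L}2^l$. Therefore
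\[
\sqrt S\lesssim\|A\|\,2^JJ^{3/2}(2J)^{k/2}2^L=\|A\|\,(2L+k)^{(k+3)/2}\,8^{L+k/2}.
\]

For general $F$, add these coefficient families with weights $a_k$. The quantity $\sqrt S$ is a Hilbert norm on coefficient families, so the sum converges and has $\sqrt S\lesssim\sqrt{B(g_\star,L)}$. For each $x$, the series~\eqref{eq:series} is linear in the coefficients and, by Lemma~\ref{lem:herm}, at most $5\sqrt S$ in absolute value. The summed family therefore produces $g_L$, and Lemma~\ref{lem:herm} completes the proof.
\end{proof}

\end{document}
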